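# Tight Loss Bounds for Consensus and Expectation in Packet Scheduling with Service Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much the expectation and consensus algorithms of Bent, Van Hentenryck, and Upfal lose on a basic case of their packet scheduling problem. Two packets with i.i.d. weights arrive at each step, one packet is served per step, a packet may wait $d$ steps, and each packet is accepted or rejected on arrival. We study the long-run expected loss per step against the offline optimum as $d$ grows. For uniform weights, consensus with an odd number $m\ge3$ of samples loses $\Theta(d^{-1-\beta_m})$, where $\beta_m$ decreases from $5/6$ to $\ln2$. More samples therefore make it polynomially worse. For the same weights, expectation loses $(1+1/m)\pi^2\ln d/(64d^2)+O(d^{-2})$, whereas the best online algorithm loses $(5\pi^2/96+o(1))/d^2$. A one-line change to expectation reaches the optimal order with one offline optimization per decision, and the optimal constant as $m\to\infty$. For a family of weight distributions concentrated near their median, expectation is also polynomially suboptimal.

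## 1 Introduction

A common way to make decisions under uncertainty is to sample the future, solve each sample offline, and combine the answers. Bent, Van Hentenryck, and Upfal [2] study three such algorithms. Expectation (E) averages the offline values of each decision, consensus (C) lets the samples vote, and regret (R) averages fast estimates of the offline values. Their analysis treats the number of offline optimizations as the scarce resource. It states that E has total expected loss $o(1)$ with logarithmically many samples per step.

Later work showed that such bounds need an extra term, the *anticipatory gap*, which sampling cannot remove [8]. The resulting upper bounds do not say whether the loss comes from the problem or from the algorithm. In the multisecretary problem it comes essentially from the problem: close relatives of C and E are near-optimal there [3, 12].

This paper shows that the answer is different for the packet scheduling problem of [2, Section 7] with the service guarantees of [2, Section 8.2]. Suppose that two packets arrive per step, with weights uniform on $[0,1]$ and a common relative deadline $d$. With $m$ samples per decision, the long-run losses per step are as follows.

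| Algorithm | Loss per step as $d\to\infty$ | Result |
|---|---|---|
| Consensus, $m\ge3$ odd | $\Theta(d^{-1-\beta_m})$, where $\beta_m=\sum_{j=(m+1)/2}^m 1/j$ | Theorem 1 |
| Expectation | $(1+\frac1m)\frac{\pi^2}{64}\frac{\ln d}{d^2}+O(d^{-2})$ | Theorem 2 |
| Any online algorithm | at least $(5-o(1))\frac{\pi^2}{96d^2}$ | Theorem 4 |
| Modified expectation | $(5+\frac{14}m+o(1))\frac{\pi^2}{96d^2}$ | Theorem 5 |

All estimates are uniform in $m$, so no sampling budget brings C or E to the optimal order. Truncating the samples does not help either (Proposition 2). The exponent of consensus is $11/6$ with three samples, $107/60$ with five, and $1+\ln2$ in the limit. Other weight distributions give wider separations. On one of them, E loses $\Omega(d^{-1-\sqrt2})$ although $O(d^{-3})$ is achievable (Theorem 3).

The results have a common cause. When the backlog is at distance $x$ from its nearer limit, the offline solution of a sample shifts the acceptance threshold by about $Y/(2x)$, where $Y$ is exponential with mean one. An algorithm whose average shift is $\beta/(2x)$ spends a fraction $\Theta(d^{-1-\beta})$ of its time at the limits. For uniform weights, the best choice is $\beta=2$, and the optimal order requires $\beta>1$. Expectation uses the mean of $Y$ and falls exactly on the critical value. Consensus uses the median and falls below it.

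Sections 2 and 3 specify the problem and the algorithms, and Section 4 reduces the algorithms to random walks. Sections 5 and 6 analyze consensus and expectation. Section 7 gives the lower bound for all online algorithms, and Section 8 matches it. Sections 9 and 10 discuss earlier work and conclude.

## 2 The Packet Scheduling Problem

*The Offline Problem.* Two packets arrive at each step $t=1,\dots,n$. They are numbered $1,\dots,2n$ in order of arrival. A packet arriving at step $t$ may be served at one of the steps $t,\dots,t+d$, and at most one packet is served per step. The goal is to maximize the weight served.

Packet $i$ has a *rank* $v_i$ and weight $g(v_i)$. The ranks are independent and uniform on $[-1,1]$, and $g:[-1,1]\to[0,1]$ is nondecreasing. Every weight distribution on $[0,1]$ arises in this way, and $g(0)$ is a median. *Uniform weights* correspond to $g(v)=(1+v)/2$.

The feasible sets of packets form a transversal matroid. The offline solver is the greedy algorithm, which scans packets by decreasing rank. If the weights have no atoms, it returns the almost surely unique optimal set. Otherwise the ranks act as random tie-breaking priorities.

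*The Online Problem.* Packets are presented one at a time. Under *service guarantees*, each packet is accepted or rejected immediately, and every accepted packet must be served. All algorithms that we specify obey this rule. The lower bound of Section 7 does not assume it.

**Definition 1 (Loss Rate).** Let $W_n^*$ be the offline optimum and $W_n(\mathcal A)$ the weight served by algorithm $\mathcal A$. The loss rate of $\mathcal A$ is
$$L(\mathcal A)=\liminf_{n\to\infty}\frac1n\,\mathbb E[W_n^*-W_n(\mathcal A)].$$

**Definition 2 (Order).** The weights have order $a\ge1$ if $|g(v)-g(0)|\le K|v|^a$ for some constant $K$, and $\Pr(g(v)>g(0))>0$.

Order 1 covers every distribution with a density bounded away from zero near its median. It also covers finitely many packet classes, provided rank 0 is interior to a class other than the heaviest.

Asymptotic statements refer to $d\to\infty$. Implied constants may depend on $g$, but not on the number of samples or on the state.

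## 3 The Online Algorithms

At each decision the algorithms draw $m$ fresh, independent samples of the remaining arrivals. Shorter samples are treated in Proposition 2. Offline solutions must serve the packets already accepted, and a packet that cannot be accommodated is rejected. Below, $r$ is the current packet and OPT is the best weight obtainable from the sampled packets.

*Expectation (E):* Both decisions are evaluated on every sample.

```
ACCEPT-E(r)
1 f ← 0;
2 for j ← 1..m
3   do S ← GETSAMPLE();
4      f ← f + w(r) + OPT(S | r accepted) − OPT(S | r rejected);
5 return f > 0;
```

*Consensus (C):* Each sample is solved once and casts one vote. We take $m$ odd.

```
ACCEPT-C(r)
1 f ← 0;
2 for j ← 1..m
3   do γ ← OPTIMALSOLUTION({r} ∪ GETSAMPLE());
4      if r ∈ γ then f ← f + 1;
5 return f > m/2;
```

We write $\mathrm E_m$ and $\mathrm C_m$ for these algorithms. The pseudocode in [2] weights each vote by the value of $\gamma$, which gives the same loss rate. Indeed, with $k$ packets to come, this value has mean $\Theta(k)$, and it has variance $O(k)$ by the Efron–Stein inequality. The weighted and unweighted votes thus agree with probability tending to one as $k\to\infty$.

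*Regret (R):* For each sample, algorithm R charges the decision not taken by $\gamma$ an upper estimate of its local loss. With exact estimates it is $\mathrm E_m$. Local losses here are at most 1, so the constant 1 is also a valid estimate, and then R is $\mathrm C_m$. Our results cover both versions.

## 4 Theoretical Analysis

*Solutions as Walks.* Put $N=2d+2$. All time windows have the same length, so a feasible set can be served in order of arrival. Let $q\in\{0,\dots,d\}$ be the number of accepted packets waiting when a step begins. The *state* at that moment is $2q+1$. After the first packet of the step, the state is $2q+2$ if that packet was accepted and $2q$ otherwise.

Acceptance thus raises the state by one and rejection lowers it by one, except at the two ends. In state $N$ the packet must be rejected. In state 0 the server would otherwise idle, and the next state is 1 whatever the decision. We always accept in state 0, which can only increase the weight of a solution. A solution is then a walk
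$$X_0=1,\qquad X_i=X_{i-1}+\sigma_i\in\{0,\dots,N\},$$
where $\sigma_i=1$ if packet $i$ is accepted and $\sigma_i=-1$ otherwise.

*Deficits.* Let $\varepsilon_i=\operatorname{sgn}v_i$, and define the *deficit* of packet $i$ as
$$e_i=|g(v_i)-g(0)|\,\mathbf 1\{\sigma_i\ne\varepsilon_i\}.$$
Every walk accepts $n+O(d)$ packets, so its weight is
$$ng(0)+\sum_i(g(v_i)-g(0))^+-\sum_ie_i+O(d).$$
Let $\delta(\mathcal A)=\liminf_n\frac1{2n}\mathbb E\sum_ie_i$, and let $\delta^*$ be the same quantity for the offline optimum. The latter is a true limit because $\mathbb EW_n^*$ is subadditive. Hence
$$L(\mathcal A)=2(\delta(\mathcal A)-\delta^*),\qquad 0\le\delta^*\le\delta(\mathcal A).\tag{1}$$

**Definition 3 (Threshold Rule).** In state $x$, a threshold rule draws a fresh random number $T_x\in[-1,1]$ and accepts if the rank exceeds it. Here $T_0=-1$ and $T_N=1$. Its *drift* is $b_x=-\mathbb ET_x$, and we require $b_x>-1$ for $x<N$. The rule is *symmetric* if $T_{N-x}$ is distributed as $-T_x$.

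Under such a rule the state is a Markov chain that moves up with probability $(1+b_x)/2$. Its stationary law $\mu$ is unique, and
$$\mu_x(1+b_x)=\mu_{x+1}(1-b_{x+1}),\qquad \delta=\sum_x\mu_x\,\mathbb EG(T_x),\tag{2}$$
where $G(s)=\frac12\int_0^s(g(v)-g(0))\,dv$. For uniform weights, $G(s)=s^2/8$.

*Critical Ranks.* Fix a state $0<x<N$ and a sample. The *free $s$-walk* starts at $x$, moves up at each sampled rank above $s$, and moves down at the others. The *critical rank* $V$ is the supremum of the $s\in[-1,1]$ for which this walk reaches $N$ before 0 within the sample. We set $V=-1$ if there is no such $s$. Raising $s$ lowers the walk, so it reaches $N$ first for all $s<V$.

**Lemma 1.** *Consider a finite sample with critical rank $V$. Almost surely, the offline solution contains the current packet exactly when its rank exceeds $V$. If $g$ is an increasing bijection onto $[0,1]$, then*
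$$\mathrm{OPT}(S\mid r\text{ rejected})-\mathrm{OPT}(S\mid r\text{ accepted})=g(V).$$

*Proof.* Call a packet *heavy* if its rank exceeds $s$. Consider the policy that accepts exactly the heavy packets, apart from the forced moves at 0 and $N$. Let $M_s(y)$ be the number of heavy packets it accepts from the sample when started at $y$.

Run this policy from $x-1$ and from $x+1$. The two copies move in parallel, with the free $s$-walk as their midpoint, until that walk reaches 0 or $N$. At that moment they merge. In the first case they have accepted equally many heavy packets. In the second, the lower copy has accepted one more. Therefore
$$M_s(x-1)-M_s(x+1)=\mathbf 1\{\text{the free }s\text{-walk reaches }N\text{ first}\}.\tag{3}$$
This difference is always 0 or 1, so backward induction shows that the policy maximizes the number of heavy packets accepted.

The greedy solver takes a current packet of rank $v$ exactly when $1+M_v(x+1)>M_v(x-1)$. Together with (3), this proves the first claim. In a matroid, the optimal weight is the integral over $\theta\ge0$ of the maximum number of independent elements heavier than $\theta$. Integrating (3) with $s=g^{-1}(\theta)$ proves the second claim. $\square$

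Thus C and E use the thresholds
$$T^{\mathrm C}=\operatorname{median}(V_1,\dots,V_m),\qquad T^{\mathrm E}=g^{-1}\Big(\frac1m\sum_jg(V_j)\Big).\tag{4}$$
As a sample lengthens, $V$ increases to the critical rank of an infinite sample. The drifts and the expected deficits in each state therefore converge. Every limit point of the time-averaged state distribution, as $n\to\infty$, is then stationary for the limiting chain. We may thus compute loss rates from (1), (2) and (4) with infinite samples, and we do so from now on.

Write $V=-\tanh(Z/2)$ and $\omega_x=\pi x/N$.

**Lemma 2.** *The law of $Z$ in state $N-x$ is that of $-Z$ in state $x$. For $1\le x\le N/2$:*

1. $\mathbb EZ=\frac\pi N\cot\omega_x$ *and* $\mathbb EZ^2=\frac{2\pi^2}{N^2}\big(\sin^{-2}\omega_x-\frac13\big)$.
2. $\Pr(|Z|>z)\le2e^{-xz}$ *for $z>0$. Hence $\mathbb E|Z|^k=O(x^{-k})$ for each fixed $k>0$.*
3. $Z=Y/x-H$, *where $Y$ is exponential with mean one, $H\ge0$, and $\mathbb EH=O(x/N^2)$. Moreover, $Y$ is an increasing function of $Z$ and $H$ is a decreasing function of $Z$.*

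*Proof.* For $s=-\tanh(z/2)$, the ratio of the down and up probabilities of the free $s$-walk is $e^{-z}$. The gambler's ruin formula gives
$$F(z):=\Pr(Z>z)=\frac{e^{-xz}-e^{-Nz}}{1-e^{-Nz}},$$
extended continuously at $z=0$. This yields the symmetry. It also gives $F(z)\le e^{-xz}$ for $z>0$, and item 2 follows.

Expand the denominator as a geometric series and integrate the two tails. This gives
$$\mathbb EZ=\sum_{k\ge0}\Big(\frac1{kN+x}-\frac1{(k+1)N-x}\Big),\qquad 
\mathbb EZ^2=\sum_{k\in\mathbb Z}\frac2{(kN+x)^2}-\sum_{k\ge1}\frac4{(kN)^2}.$$
The partial fraction expansions of $\cot$ and $\sin^{-2}$ prove item 1.

Finally, $Y=-\ln F(Z)$ is exponential with mean one. With $u=e^{-Z}$,
$$H=\frac Yx-Z=\frac1x\ln\frac{1+u+\dots+u^{N-1}}{1+u+\dots+u^{N-x-1}}.$$
This is nonnegative and increasing in $u$. By item 1, $\mathbb EH=\frac1x-\frac\pi N\cot\omega_x=O(x/N^2)$. $\square$

We will repeatedly use the resulting bounds
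$$-V=Z/2+O(|Z|^3),\qquad -H/2\le-V\le\tanh(Y/2).\tag{5}$$

*From Drifts to Deficits.* The next lemma shows that the constant in the drift becomes an exponent in the deficit.

**Lemma 3.** *Let the weights have order $a$, and let $0\le\beta=O(1)$. Suppose that a symmetric rule satisfies, for $1\le x\le N/2$,*
$$|b_x|\le1-\Omega(1),\qquad \mathbb E|T_x|^{1+a}=O(x^{-1-a}),\qquad \sum_{y=1}^{N/2}\Big|b_y-\frac\beta{2y}\Big|=O(1).$$
*Then $\mu_N=\Theta(N^{-1-\beta})$, and*
$$\delta=\Omega(N^{-1-\beta}),\qquad \delta=O\Big(N^{-1-\beta}\sum_{x=1}^{N/2}x^{\beta-1-a}\Big).$$

*Proof.* The hypotheses give $\sum_{y\le N/2}|b_y|^3=O(1)$. By (2), for $1\le x\le N/2$,
$$\frac{\mu_x}{\mu_0}=\frac2{1+b_x}\prod_{y=1}^x\frac{1+b_y}{1-b_y}=\exp\Big(2\sum_{y=1}^xb_y+O(1)\Big)=\Theta(x^\beta).$$
Symmetry and normalization give $\mu_0=\mu_N=\Theta(N^{-1-\beta})$. The lower bound follows from $\delta\ge\mu_NG(1)$ and $G(1)>0$. The upper bound follows from $G(s)=O(|s|^{1+a})$. $\square$

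**Corollary 1.** *For weights of order $a$, some online algorithm has loss rate $O(d^{-1-a})$, and $\delta^*=O(d^{-1-a})$.*

*Proof.* Take the symmetric rule with $T_x=-\min(1/2,a/x)$ for $1\le x<N/2$ and $T_{N/2}=0$. Lemma 3 with $\beta=2a$ gives $\delta=O(N^{-1-a})$. Both claims follow from (1). $\square$

## 5 The Loss of Consensus

The $k$th smallest of $m$ independent exponentials of mean one has expectation $\sum_{j=m-k+1}^m1/j$. For odd $m$, their median therefore has expectation
$$\beta_m=\sum_{j=(m+1)/2}^m\frac1j.$$
Since $\beta_{m+2}-\beta_m=\frac1{m+2}-\frac1{m+1}$, this sequence strictly decreases. It starts with $\beta_1=1$ and $\beta_3=5/6$, and its limit is $\ln2$.

**Theorem 1.** *For weights of order 1, uniformly over odd $m\ge3$,*
$$L(\mathrm C_m)=\Theta(d^{-1-\beta_m}).$$
*With a single sample, $L(\mathrm C_1)=O(d^{-2}\ln d)$.*

*Proof.* The rule is symmetric by Lemma 2. Fix $1\le x\le N/2$, and let $\tilde Z,\tilde Y,\tilde H$ be the variables of the sample whose $Z$ is the median. By monotonicity, $\tilde Y$ is the median of the $Y_j$, so $\mathbb E\tilde Y=\beta_m$.

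At least half of the samples have $H_j\ge\tilde H$, and at least half have $|Z_j|\ge|\tilde Z|$. Hence, uniformly in $m$,
$$\mathbb E\tilde H\le2\,\mathbb EH=O(x/N^2),\qquad \mathbb E|\tilde Z|^k\le2\,\mathbb E|Z|^k=O(x^{-k}).$$
Since $T_x=-\tanh(\tilde Z/2)$, we obtain $\mathbb ET_x^2=O(x^{-2})$ and
$$b_x=\frac{\beta_m}{2x}+O\Big(\frac x{N^2}+\frac1{x^3}\Big).$$
The error terms have bounded sum. By (5) and Jensen's inequality, $-O(1/N)\le b_x\le\tanh(1/2)$.

Lemma 3 now applies with $a=1$ and $\beta=\beta_m$. For $m=1$ it gives $\delta=O(N^{-2}\ln N)$. For $m\ge3$ we have $\beta_m\le5/6$, so the sum in the lemma is bounded and $\delta=\Theta(N^{-1-\beta_m})$. By Corollary 1, $\delta^*=O(N^{-2})$ is negligible in (1). $\square$

In particular, $L(\mathrm C_{m'})/L(\mathrm C_m)\to\infty$ for any fixed odd $m<m'$. The exponent does not depend on the weight distribution, so consensus also loses at this rate on instances that are much easier than the uniform one.

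**Corollary 2.** *Suppose there are three equally likely classes, with weights $1/3$, $2/3$ and $1$, and the solver breaks ties by rank. Then $L(\mathrm C_m)=\Theta(d^{-1-\beta_m})$ for odd $m\ge3$, while some online algorithm has loss rate $O(2^{-d})$.*

*Proof.* These weights have order 1. For the second claim, take the symmetric rule with $T_x=-1/3$ for $1\le x<N/2$ and $T_{N/2}=0$. It has no deficit in interior states, and (2) gives $\mu_0=\mu_N=O(2^{-d})$. $\square$

The votes do contain enough information to reach $O(d^{-2})$ if they are counted differently. Draw two samples. Below state $N/2$, accept if either solution contains the packet. Above it, accept only if both do. In state $N/2$, choose between these two rules by a fair coin.

**Proposition 1.** *For weights of order 1, this rule has loss rate $O(d^{-2})$.*

*Proof.* For $x<N/2$, repeat the estimates of Theorem 1 with $\tilde Z=\max(Z_1,Z_2)$. Now $\mathbb E\tilde Y=3/2$ and $b_x\le\tanh(3/4)$. At $x=N/2$ the drift is zero and $\mathbb ET_x^2=O(N^{-2})$. Lemma 3 with $\beta=3/2$ gives $\delta=O(N^{-2})$. $\square$

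## 6 The Loss of Expectation

*Uniform Weights.* The threshold of E is now the average $\bar V$ of the $m$ critical ranks. For $1\le x\le N/2$, Lemma 2 and (5) give
$$-\mathbb E\bar V=\frac\pi{2N}\cot\omega_x+O(x^{-3}).\tag{6}$$
Since $\mathbb E\bar V^2=(1-\frac1m)(\mathbb EV)^2+\frac1m\mathbb EV^2$, they also give
$$\mathbb E\bar V^2=\frac{\pi^2}{4N^2}\Big(\frac{1+1/m}{\sin^2\omega_x}-1+\frac1{3m}\Big)+O(x^{-4}).\tag{7}$$
To find the leading constant of the loss, we need a finer estimate of the stationary law.

**Lemma 4.** *Let $\kappa\in\{1,2\}$. Suppose that a symmetric rule has $|b_x|\le1-\Omega(1)$ and $b_x=\frac{\kappa\pi}{2N}\cot\omega_x+O(x^{-3})$ for $1\le x\le N/2$. Then $\mu_0=O(N^{-1-\kappa})$ and, for these $x$,*
$$\mu_x=\frac{\sin^\kappa\omega_x}{NI_\kappa}\,(1+O(1/x)),\qquad I_1=\frac2\pi,\quad I_2=\frac12.$$

*Proof.* The derivative of $\ln\sin(\pi y/N)$ is $\frac\pi N\cot(\pi y/N)$. On $[1,N/2]$ this derivative is $O(1/y)$, and its own derivative is $O(1/y^2)$. Thus (2) gives, for $1\le x<N/2$,
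$$\ln\frac{\mu_{x+1}}{\mu_x}=b_x+b_{x+1}+O(x^{-2})=\kappa\ln\frac{\sin\omega_{x+1}}{\sin\omega_x}+O(x^{-2}).$$
Summing from $x$ to $N/2-1$ yields $\mu_x=\mu_{N/2}\sin^\kappa\omega_x\,(1+O(1/x))$. Also $\mu_0\le\mu_1$. The total mass is therefore $\mu_{N/2}(NI_\kappa+O(1))$, where $I_\kappa=\int_0^1\sin^\kappa(\pi u)\,du$. $\square$

**Theorem 2.** *For uniform weights, uniformly over $m\ge1$,*
$$L(\mathrm E_m)=\Big(1+\frac1m\Big)\frac{\pi^2}{64}\,\frac{\ln d}{d^2}+O(d^{-2}).$$

*Proof.* By (5), $-O(1/N)\le b_x\le\tanh(1/2)$ for $1\le x\le N/2$. By (6), Lemma 4 applies with $\kappa=1$. Substitute its estimate and (7) into (2). The boundary states and all error terms contribute $O(N^{-2})$, so
$$\delta(\mathrm E_m)=2\sum_{x=1}^{N/2}\frac{\pi\sin\omega_x}{2N}\cdot\frac{(1+1/m)\pi^2}{32N^2\sin^2\omega_x}+O(N^{-2}).$$
We have $\sum_{x\le N/2}1/\sin\omega_x=\frac N\pi\ln N+O(N)$. Hence
$$\delta(\mathrm E_m)=\Big(1+\frac1m\Big)\frac{\pi^2\ln N}{32N^2}+O(N^{-2}).$$
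The result follows from (1), Corollary 1 and $N=2d+2$. $\square$

*Concentrated Weights.* The logarithmic separation becomes polynomial when the weights cluster near their median. Fix $a>1$, put $\psi(v)=\operatorname{sgn}(v)|v|^a$, and let $g=(1+\psi)/2$. For independent exponentials $Y_j$ of mean one, define
$$\beta_{a,m}=\mathbb E\Big[\Big(\frac1m\sum_{j=1}^mY_j^a\Big)^{1/a}\Big].$$

**Theorem 3.** *For these weights, uniformly over $m\ge1$,*
$$L(\mathrm E_m)=\Theta(d^{-1-\beta_{a,m}}),\qquad\text{where }\ \beta_{a,m}\le\Gamma(1+a)^{1/a}<a.$$
*Some online algorithm has loss rate $O(d^{-1-a})$.*

*Proof.* The last claim is Corollary 1. Jensen's inequality gives $\beta_{a,m}\le\Gamma(1+a)^{1/a}$. The functions $\ln\Gamma(1+a)$ and $a\ln a$ agree at $a=1$. For $a\ge1$ the first has derivative at most $\ln(1+a)$, which is less than $1+\ln a$. Hence $\Gamma(1+a)<a^a$ for $a>1$.

We verify the hypotheses of Lemma 3. The rule is symmetric because $\psi$ is odd. Fix $1\le x\le N/2$. By (4), $|T_x|\le(\frac1m\sum_j|V_j|^a)^{1/a}$. It follows that $\mathbb E|T_x|^{1+a}\le\mathbb E|V|^{1+a}=O(x^{-1-a})$. It also follows that $|b_x|\le(\mathbb E|V|^a)^{1/a}$, which is bounded away from 1 because $\Pr(|Z|\le2)\ge1/2$.

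To estimate the drift, put $U=-xV$, $U'=Y/2$ and $\eta=x^2/N^2+x^{-2}$. By Lemma 2 and (5), every fixed moment of $U$ and $U'$ is bounded, and $\mathbb E|U-U'|=O(\eta)$. Moreover,
$$|\psi(U)-\psi(U')|\le a\,(|U|+|U'|)^{a-1/2}\,|U-U'|^{1/2}.$$
By Cauchy–Schwarz, the left side has expectation $O(\eta^{1/2})$. Now
$$xb_x=\mathbb E\,\psi^{-1}\Big(\frac1m\sum_j\psi(U_j)\Big),\qquad \frac{\beta_{a,m}}2=\mathbb E\,\psi^{-1}\Big(\frac1m\sum_j\psi(U'_j)\Big).$$
Using $|\psi^{-1}(y)-\psi^{-1}(y')|\le2|y-y'|^{1/a}$ and Jensen's inequality, we obtain
$$\Big|b_x-\frac{\beta_{a,m}}{2x}\Big|=O\Big(\frac{\eta^{1/(2a)}}x\Big)=O\Big(\frac{(x/N)^{1/a}+x^{-1/a}}x\Big).$$
These errors have bounded sum. Lemma 3 gives $\delta=\Theta(N^{-1-\beta_{a,m}})$, and $\delta^*=O(N^{-1-a})$ is negligible. $\square$

*Shorter Samples.* In practice, samples cover only the next $\Delta$ steps [2]. Suppose they are truncated in this way, with each sampled packet keeping its time window.

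**Proposition 2.** *Use the algorithms of Section 3 with truncated samples and unweighted votes. Uniformly in $m$ and $\Delta$, the loss rates in Theorem 1 (for $m\ge3$), Theorem 2 and Theorem 3 remain $\Omega(d^{-1-\beta_m})$, $\Omega(d^{-2}\ln d)$ and $\Omega(d^{-1-\beta_{a,m}})$, respectively.*

*Proof.* Truncation can only lower the critical ranks. By (4), the new drifts satisfy $b'_x\ge b_x$. Two walks started at the same state have equal parity and cannot cross without meeting. They can therefore be coupled so that the new walk is never below the old one. Its stationary law $\mu'$ thus stochastically dominates $\mu$. In particular, the new deficit satisfies $\delta'\ge\mu_NG(1)$, which proves the first and third bounds.

For the second bound, let $f_x=\mu'_x(1+b'_x)/2$ and $f_{-1}=0$. Then $f_N=0$, $\mu'_x=f_x+f_{x-1}$ and $\mu'_xb'_x=f_x-f_{x-1}$. Hence
$$8\delta'\ge\sum_x\mu'_x(b'_x)^2\ge\sum_x\big(\sqrt{f_x}-\sqrt{f_{x-1}}\big)^2.$$
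Hardy's inequality [5] states that $\sum_{y=1}^Nu_y^2/y^2\le4\sum_{y=1}^N(u_y-u_{y-1})^2$ whenever $u_0=0$. With $u_y=\sqrt{f_{N-y}}$, it gives
$$8\delta'\ge\frac14\sum_{y=1}^N\frac{f_{N-y}}{y^2}\ge\frac18\sum_{y=0}^N\frac{\mu'_{N-y}}{(y+1)^2}\ge\frac18\sum_{y=0}^N\frac{\mu_{N-y}}{(y+1)^2}.$$
By Lemma 4, the last sum is $\Omega(N^{-2}\ln N)$. $\square$

## 7 A Lower Bound for All Online Algorithms

This section assumes uniform weights. We first compute the offline deficit and then bound the deficit of an arbitrary online algorithm.

**Lemma 5.** $\delta^*=(\pi^2/48+o(1))/N^2$.

*Proof.* By the proof of Lemma 1, the rule with constant interior threshold $s$ accepts the maximum number of packets of rank above $s$. Let $p=(1-s)/2$. For $s>0$, the rule rejects such packets at rate $p\mu_N$ per arrival. Solving (2) shows that this rate is
$$\ell(s)=\frac{s}{2\big(\big(\frac{1+s}{1-s}\big)^N-1\big)}.$$
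For $s<0$, symmetry shows that it accepts packets of rank below $s$ at rate $\ell(|s|)$, while its total acceptance rate is $1/2$. In both cases it accepts packets of rank above $s$ at rate $\min(p,1/2)-\ell(|s|)$.

Integrating over the weight level $(1+s)/2$ gives $\delta^*=\int_0^1\ell(s)\,ds$. Substitute $s=u/N$. Since $\frac{1+s}{1-s}\ge e^{2s}$, dominated convergence yields
$$N^2\delta^*\to\int_0^\infty\frac{u\,du}{2(e^{2u}-1)}=\frac{\pi^2}{48}.\qquad\square$$

**Theorem 4.** *For uniform weights, every randomized online algorithm, with or without service guarantees, satisfies*
$$L(\mathcal A)\ge\Big(\frac{5\pi^2}{96}-o(1)\Big)\frac1{d^2}.$$
*The $o(1)$ term does not depend on the algorithm.*

*Proof.* Let $X$ be the walk associated with the set of packets eventually served. The fate of a packet is settled within $d$ steps. Thus $X_k$ is determined by $v_1,\dots,v_{k+N}$ and the algorithm's random choices.

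Fix $0<\alpha<\pi$. Constants in this proof may depend on $\alpha$. On $[0,N]$, define
$$\varphi(y)=-\ln\cos\big(\alpha(y/N-1/2)\big).$$
Then $\varphi''-(\varphi')^2=\alpha^2/N^2$, and $\varphi^{(j)}=O(N^{-j})$ for $0\le j\le3$.

Split the packets into blocks of length $B=\lceil N^{5/3}\rceil$. For a block $k+1,\dots,k+B$, put
$$Q=\sum_ie_i,\qquad S=\sum_i\varepsilon_i,\qquad J=X_{k+B}-X_k,\qquad \lambda=\varphi'(X_k),\qquad M=B+N^2\,\mathbb EQ.$$

*Step 1: the cost of steering the walk.* Checking the two possible decisions shows that
$$e_i+\frac\lambda4(\sigma_i-\varepsilon_i)\ge-\frac12(|\lambda|-|v_i|)^+\,\mathbf 1\{\lambda v_i>0\}.$$
For $i>k+N$, the rank $v_i$ is independent of $\lambda$. For large $N$, the right side then has mean $-\mathbb E\lambda^2/8$, and $\mathbb E[\lambda\varepsilon_i]=0$. For each of the first $N$ indices, the right side has mean $-O(N^{-2})$, because $|\lambda|=O(1/N)$. These indices contribute $O(N^{-1/2})$ to $\mathbb E[\lambda S]$, by Cauchy–Schwarz. Summing over the block gives
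$$\mathbb EQ+\frac14\mathbb E[\lambda J]\ge-\frac B8\,\mathbb E\lambda^2-O(N^{-1/2}).\tag{8}$$

*Step 2: $J$ is close to $S$ unless the deficit is large.* Let $\rho=J-S$ and $\tau=N^{-9/10}$. Let $A$ count the packets of the block with $|v_i|\le\tau$. At most $A+2Q/\tau$ packets have $\sigma_i\ne\varepsilon_i$, so $|\rho|\le2A+4Q/\tau$. Also $|\rho|\le N+|S|$. Together these give
$$|\rho|\le2A+\min(4Q/\tau,\,2N)+(|S|-N)^+.$$
The three terms have second moments $O(B^2\tau^2)$, $O(N\,\mathbb EQ/\tau)$ and $O(B^2/N^2)$. The last bound uses $\mathbb ES^4\le3B^2$. Consequently,
$$\mathbb E\rho^2=O(N^{-1/10}M),\qquad \mathbb E|S\rho|=O(N^{-1/20}M).$$
Either $|J|\le2|S|$ or $|J|\le2|\rho|$, and always $|J|\le N$. Hence $|J|^3\le8|S|^3+4N\rho^2$, which gives $\mathbb E|J|^3=O(N^{9/10}M)$.

*Step 3: the potential.* By Taylor's theorem,
$$\varphi(X_{k+B})-\varphi(X_k)=\lambda J+\tfrac12\varphi''(X_k)J^2+O(|J|^3/N^3).$$
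We have $J^2\ge S^2-2|S\rho|$. The last $B-N$ signs of the block are independent of $X_k$ and of the earlier signs, so
$$\mathbb E[\varphi''(X_k)S^2]\ge(B-N)\,\mathbb E\varphi''(X_k).$$
Combine these facts with Step 2, inequality (8) and the identity $\varphi''-(\varphi')^2=\alpha^2/N^2$. The result is
$$\mathbb EQ+\frac14\mathbb E[\varphi(X_{k+B})-\varphi(X_k)]\ge\frac{\alpha^2B}{8N^2}-O(N^{-1/20})\Big(\frac B{N^2}+\mathbb EQ\Big).$$

Sum over all complete blocks. The potential terms telescope to $O(1)$, so letting $n\to\infty$ gives $N^2\delta(\mathcal A)\ge\alpha^2/8-O(N^{-1/20})$. This holds for every $\alpha<\pi$. By (1) and Lemma 5,
$$L(\mathcal A)\ge\frac2{N^2}\Big(\frac{\pi^2}8-\frac{\pi^2}{48}-o(1)\Big),$$
which is the stated bound. $\square$

## 8 The Expectation Algorithm Revisited

The proof of Theorem 4 suggests the drift $\frac\pi N\cot\omega_x$. By (6), algorithm E supplies half of it. This points to a simple repair.

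*Doubling (D):* Algorithm $\mathrm D_m$ is $\mathrm E_m$ with $w(r)$ replaced by $w(r)/2+1/4$ in line 4. In other words, the weight of the current packet is moved halfway to the median before the decision is evaluated. Sampled weights are unchanged. For $m=1$, one offline optimization suffices: solve the sample together with the modified packet, and accept if the solution contains it.

**Theorem 5.** *For uniform weights, uniformly over $m\ge1$,*
$$L(\mathrm D_m)=\Big(5+\frac{14}m+o(1)\Big)\frac{\pi^2}{96d^2}.$$

*Proof.* By Lemma 1, in an interior state the algorithm accepts rank $v$ when $v/2>\bar V$. Its threshold is therefore $2\bar V$ clipped to $[-1,1]$, and the rule is symmetric.

Fix $1\le x\le N/2$. Clipping changes a number $y$ by at most $|y|^3$ and its square by at most $y^4$. Also $\mathbb E|\bar V|^k\le\mathbb E|V|^k=O(x^{-k})$ for $k=3,4$. Thus
$$b_x=\frac\pi N\cot\omega_x+O(x^{-3}),\qquad \mathbb ET_x^2=4\,\mathbb E\bar V^2+O(x^{-4}).$$
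By (5), $-O(1/N)\le b_x\le2\tanh(1/2)<1$. Lemma 4 applies with $\kappa=2$, and (2) and (7) give
$$\delta(\mathrm D_m)=\frac{\pi^2}{8N^2}\sum_{x=1}^{N-1}\frac{2\sin^2\omega_x}N\Big(\frac{1+1/m}{\sin^2\omega_x}-1+\frac1{3m}\Big)+O\Big(\frac{\ln N}{N^3}\Big).$$
The sum equals $1+\frac7{3m}+O(1/N)$. The result follows from (1) and Lemma 5. $\square$

**Corollary 3.** *For uniform weights, the optimal online loss rate is $(5\pi^2/96+o(1))/d^2$, with or without service guarantees. Algorithm $\mathrm D_m$ attains it whenever $m\to\infty$ with $d$. With one offline optimization per decision, $\mathrm D_1$ is within a factor $19/5+o(1)$ of it.*

## 9 Related Work

Chang, Givan, and Chong [4] applied expectation to packet scheduling. The algorithms studied here are those of [2], and their use for accept/reject decisions follows the work on reservation systems in [11]. Mercier and Van Hentenryck [8] bound the loss of E by an anticipatory gap plus a sampling error. Sinclair et al. [9] refine this type of bound. That hindsight optimization can be suboptimal was known from this line of work. Theorems 1–3 determine its loss on a standard queue with i.i.d. arrivals, including the dependence on the number of samples.

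The closest positive results concern a fixed initial inventory. Vera and Banerjee [12] obtain constant regret for finitely many request types with the Bayes selector, which prefers the decision most likely to be optimal in hindsight. Besbes, Kanoria, and Kumar [3] show that RAMS, a version of E, is near-optimal for a broad class of multisecretary problems. Our bounds show that this near-optimality does not extend to a single resource that is replenished at a constant rate and has bounded storage. Anunrojwong, Kumar, and Kumar [1] study the limits of online performance in a related model of trading with storage.

The inverse-square rate is familiar from buffer control [10]. The two constants behind Theorem 4 also have Brownian precedents. Lifshits and Setterqvist [7] found the optimal adaptive way to follow a Wiener process within a strip. Its tangent-shaped drift underlies the potential in Section 7. Lifshits and Podchishchailov [6] computed the corresponding offline cost, which is one sixth of the adaptive cost, and Lemma 5 is its discrete counterpart. Theorem 4 carries these constants over to packet scheduling and allows postponed decisions. To our knowledge, the loss rates of consensus and expectation, the deterioration of consensus with more samples, and the optimality of algorithm D are new.

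## 10 Conclusion

For packet scheduling with service guarantees, two arrivals per step and uniform weights, the optimal loss rate is asymptotic to $5\pi^2/(96d^2)$. Expectation misses it by a logarithmic factor. Consensus with an odd number $m\ge3$ of samples misses it by a polynomial factor whose exponent grows with $m$. In both cases the cause is the rule that combines the offline solutions, since one or two solutions per decision suffice for the optimal order.

These results are asymptotic in $d$ and do not contradict the experiments in [2], which use Markov-modulated traffic without service guarantees. Theorem 4 still applies when guarantees are dropped, but the loss rates of C and E in that setting remain open.

## References

1. J. Anunrojwong, A. Kumar, and R. Kumar. Trading with the STARS: Algorithm Design & Spectrum of Fundamental Limits for Trading with Storage. arXiv:2610.07285, 2026.
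2. R. Bent, P. Van Hentenryck, and E. Upfal. Online Stochastic Optimization Under Time Constraints. Manuscript, Brown University.
3. O. Besbes, Y. Kanoria, and A. Kumar. Dynamic Resource Allocation: Algorithmic Design Principles and Spectrum of Achievable Performances. arXiv:2205.09078.
4. H. Chang, R. Givan, and E. Chong. On-line Scheduling Via Sampling. In *AIPS 2000*, 62–71.
5. G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*, Theorem 326. Cambridge University Press, 1934.
6. M. Lifshits and A. Podchishchailov. Asymptotic Distribution of the Derivative of the Taut String Accompanying Wiener Process. arXiv:2411.04690, 2024.
7. M. Lifshits and E. Setterqvist. Energy of Taut Strings Accompanying Wiener Process. *Stochastic Processes and their Applications*, 125, 2015. arXiv:1405.1651.
8. L. Mercier and P. Van Hentenryck. Performance Analysis of Online Anticipatory Algorithms for Large Multistage Stochastic Integer Programs. In *IJCAI 2007*.
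9. S. R. Sinclair et al. Hindsight Learning for MDPs with Exogenous Inputs. In *ICML 2023*. arXiv:2207.06272.
10. D. Tse, R. Gallager, and J. Tsitsiklis. Optimal Buffer Control for Variable-Rate Lossy Compression. In *Allerton Conference*, 1993.
11. P. Van Hentenryck, R. Bent, and Y. Vergados. Online Stochastic Reservation Systems. In *CPAIOR 2006*.
12. A. Vera and S. Banerjee. The Bayesian Prophet: A Low-Regret Framework for Online Decision Making. *Management Science*, 67(3), 2021.
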